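# A SHORT PROOF OF A CORRECTED PROPRIETY THEOREM FOR INTRINSIC PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berger and Pericchi (1996) assert that the intrinsic prior of the arithmetic intrinsic Bayes factor integrates to one if its defining limit exists and the nested model has a proper prior. We show that this is false as stated: in normal regression, the total mass can be any number in $[0,1]$. We then give a short proof of a sharp replacement. Under the original hypotheses, with finite limits and almost surely proper training samples, the mass is at most one, and it equals one exactly when the associated expected-posterior priors are tight. The proof consists of one identity and one truncation inequality. For exchangeable training samples it reduces to the known argument, which we do not shorten.

## 1. INTRODUCTION

### 1.1 What Is There to Simplify?

Theorem 1 of Berger and Pericchi (1996), henceforth BP, is the main formal support for regarding the arithmetic intrinsic Bayes factor (IBF) as an approximation to a genuine Bayes factor. It states that a proper prior for the smaller of two nested models induces a proper intrinsic prior for the larger. The proof computes the total mass to be one in two steps:

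(i) a limit over training samples is moved outside an integral over the parameter;

(ii) two integrals are interchanged, and a marginal density cancels.

Step (ii) is a single use of Tonelli's theorem. For step (i), BP appeal only to the existence of the limit. This is insufficient, and the conclusion can fail (Section 3).

We therefore fall short of a simpler proof of the printed statement, for no proof of it can exist. Instead, we give an elementary proof of a theorem that identifies exactly when its conclusion holds. If "proper" is read as "of finite mass," the printed statement is true, and is part (a) of our Theorem 1.

### 1.2 Preliminaries

Under $M_2$, the data have density $f_2(\boldsymbol x|\theta)$, $\theta\in\Theta_2$. The nested model $M_1$ restricts $\theta$ to a subset $\Theta_1$. Its prior, $\pi_1^N$, is proper, and we regard it as a probability measure $\nu$ on $\Theta_1$. The prior under $M_2$ is a $\sigma$-finite measure $\lambda(d\theta)=\pi_2^N(\theta)d\theta$. Sampling densities are jointly measurable and are taken with respect to $\sigma$-finite measures.

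For training samples $\boldsymbol X(1),\boldsymbol X(2),\ldots$, write

$$m_1^N(\boldsymbol x(\ell))=\int f_2(\boldsymbol x(\ell)|\theta)\,\nu(d\theta),\qquad m_2^N(\boldsymbol x(\ell))=\int f_2(\boldsymbol x(\ell)|\theta)\,\lambda(d\theta),$$

and $B_{12}^N=m_1^N/m_2^N$. We use two assumptions.

**Assumption 0.** For every $\ell$ and every $\theta\in\Theta_2$, $0<m_2^N(\boldsymbol X(\ell))<\infty$ with probability one under $\theta$.

**Assumption L.** For every $\theta\in\Theta_2$,

$$b_L(\theta)\equiv E_\theta\Big[\frac1L\sum_{\ell=1}^L B_{12}^N(\boldsymbol X(\ell))\Big]\longrightarrow B^*(\theta)<\infty\quad\text{as }L\to\infty. \tag{1.1}$$

Assumption 0 is implicit in BP, as Berger and Pericchi (2004) point out. Assumption L is BP's hypothesis (4.3), which they impose under both models. (We follow the numbering of the technical report version.) The *intrinsic prior* under $M_2$ is

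$$\pi_2^I(\theta)=\pi_2^N(\theta)B^*(\theta),\qquad \Pi^I(A)=\int_A B^*\,d\lambda. \tag{1.2}$$

### 1.3 Relationship to Earlier Work

#### 1.3.1 A Fixed Training Sample Distribution

When the training samples are exchangeable, $b_L$ does not depend on $L$, and BP's proof is valid. Berger and Pericchi (2004, Lemma 1) give the same calculation for a simple $M_1$ and a fixed distribution of training samples.

The simplest argument that we know for this case represents the intrinsic prior as a mixture of posteriors, the *expected-posterior prior* of Pérez and Berger (2002); see also equation (6) of Berger and Pericchi (2004). Our identity (2.4) is this representation, and is due to them. These arguments do not address the limit in (1.1).

#### 1.3.2 Known Difficulties with Training Samples

Berger and Pericchi (2004) show that propriety can fail when Assumption 0 is violated, for instance by censoring. Our counterexample satisfies that assumption. It adapts the regression design of Findley (1991).

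Poor behavior of the IBF with covariates of very unequal information is not a new observation. It is the subject of Section 5 of Berger and Pericchi (2004), which, to our recollection, also uses Findley's design. That paper describes BP's theorem as holding under mild regularity conditions; Theorem 1 below supplies the exact condition.

#### 1.3.3 Truncation

The truncation in our proof is the standard device behind Vitali's convergence theorem and Le Cam's theory of contiguity (cf. van der Vaart, 1998, Chapter 6). What we have not seen elsewhere is the observation that BP's own hypothesis, applied on $\Theta_1$, provides the bound that this device needs, together with the resulting formulas for the mass.

### 1.4 Preview

Section 2 states and proves the corrected theorem. Section 3 gives the counterexample, and Section 4 summarizes. The Appendix, which is not needed for the main proof, computes the mass for normal linear models.

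## 2. THE MASS OF THE INTRINSIC PRIOR

### 2.1 A Randomly Chosen Training Sample

The average over $\ell$ can be absorbed into the data. For given $L$, choose $\ell$ uniformly from $\{1,\ldots,L\}$, independently of the data, and put $Y=(\ell,\boldsymbol X(\ell))$. Suppressing $L$, let $f(y|\theta)$ be the density of $Y$, let $m_1(y)$ and $m_2(y)$ be its marginals under the two models, and let $B=m_1/m_2$. The factor $1/L$ cancels in this ratio, so that

$$b_L(\theta)=E_\theta[B(Y)].$$

Now draw $Y$ from $m_1$, and then draw $\theta$ from the posterior $\pi_2^N(\theta|y)=f(y|\theta)\pi_2^N(\theta)/m_2(y)$. By Assumption 0, this posterior exists outside a set of $y$ that is null under every $\theta$, and hence under $m_1$. We discard that set. The distribution of the draw is the expected-posterior prior

$$Q_L(A)=\int \pi_2^N(A|y)\,m_1(y)\,dy, \tag{2.1}$$

which is a probability measure by construction.

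**Definition 1.** The sequence $\{Q_L\}$ is *tight* (relative to $\lambda$) if, for every $\varepsilon>0$, there is a set $A$ with $\lambda(A)<\infty$ and $\liminf_L Q_L(A)\ge 1-\varepsilon$.

### 2.2 The Theorem

**Theorem 1.** *Suppose that $M_1$ is nested in $M_2$, that $\pi_1^N$ is proper, and that Assumptions 0 and L hold. Then:*

*(a) $\pi_2^I$ has total mass at most one.*

*(b) If $\lambda(A)<\infty$, then*

$$\Pi^I(A)=\lim_{L\to\infty}Q_L(A). \tag{2.2}$$

*(c) $\pi_2^I$ integrates to one if and only if $\{Q_L\}$ is tight.*

*Proof.* Bayes' formula gives $\pi_2^N(\theta|y)\,m_1(y)=B(y)f(y|\theta)\,\pi_2^N(\theta)$. For any measurable sets $A$ and $G$, Tonelli's theorem thus yields

$$\int_G\pi_2^N(A|y)\,m_1(y)\,dy=\int_A E_\theta[B(Y)1_G(Y)]\,\lambda(d\theta). \tag{2.3}$$

In particular,

$$Q_L(A)=\int_A b_L\,d\lambda. \tag{2.4}$$

By Fatou's lemma, $\Pi^I(A)\le\liminf_L Q_L(A)\le1$. This proves (a) and half of (b).

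For the other half, let $\lambda(A)<\infty$, fix $\varepsilon,t>0$, and put $D_L=\{\theta\in A: b_L(\theta)>B^*(\theta)+\varepsilon\}$ and $G=\{y:B(y)\le t\}$. Then

$$Q_L(A)\le\big[\Pi^I(A)+\varepsilon\lambda(A)\big]+t\,\lambda(D_L)+\int\min\{1,b_L/t\}\,d\nu. \tag{2.5}$$

The bracket bounds $Q_L(A\setminus D_L)$, by (2.4). The next term bounds the contribution of $y\in G$ to $Q_L(D_L)$, by (2.3). The contribution of $y\notin G$ is at most $\int_{G^c}m_1(y)\,dy=\int P_\theta(B(Y)>t)\,\nu(d\theta)$, which Markov's inequality bounds by the last term.

Since $b_L\to B^*<\infty$ pointwise, bounded convergence shows that $\lambda(D_L)\to0$ and that the last term tends to $\int\min\{1,B^*/t\}\,d\nu$. This integral in turn tends to zero as $t\to\infty$. Letting $L\to\infty$, then $t\to\infty$ and $\varepsilon\to0$, gives $\limsup_L Q_L(A)\le\Pi^I(A)$, and (b) follows.

Finally, $\lambda$ is $\sigma$-finite, so $\Pi^I(\Theta_2)=\sup\{\Pi^I(A):\lambda(A)<\infty\}$. Together with (b), this gives (c). □

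**Important Point:** The interchange of limit and integral in (b) is controlled by the values of $B^*$ on $\Theta_1$, even though $\Theta_1$ usually has $\lambda$-measure zero. No continuity or domination hypothesis on the likelihood is needed.

The proof does not require the training samples to be minimal. It also applies to averages with nonrandom probability weights, on drawing $\ell$ according to those weights.

### 2.3 Cases in Which the Original Conclusion Holds

**Corollary 1.** *Under the hypotheses of Theorem 1, $\pi_2^I$ integrates to one if either*

*(i) only finitely many distinct families of sampling densities occur among the $\boldsymbol X(\ell)$; or*

*(ii) $\pi_2^N$ is integrable.*

*Proof.* In case (i), every $Q_L$ is a convex combination of the same finitely many probability measures. By $\sigma$-finiteness, some set of finite $\lambda$-measure has probability at least $1-\varepsilon$ under each of them. In case (ii), take $A=\Theta_2$ in Definition 1. □

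Case (i) covers exchangeable training samples and replications of a fixed design. Case (ii) is relevant when proper default priors are combined with nonminimal training samples, as is done for discrete data (cf. Consonni, Forster, and La Rocca, 2013).

## 3. FAILURE OF THE UNRESTRICTED STATEMENT

### 3.1 Mass Can Escape

**Example 1.** Let the $X_i$ be independent $\mathcal N(d_i\theta,1)$, with known $d_i>0$. Compare $M_1$: $\theta=0$ with $M_2$: $\theta\in\mathbf R$, using $\pi_2^N(\theta)=1$. The prior under $M_1$ is a point mass, and so is proper.

Since $m_2^N(x_i)=1/d_i$, the minimal training samples are the single observations, and Assumption 0 holds. With $\phi$ the standard normal density, $B_{12}^N(x_i)=d_i\phi(x_i)$, and hence

$$b_L(\theta)=\frac1L\sum_{i=1}^L\frac{d_i}{2\sqrt\pi}\exp\{-d_i^2\theta^2/4\}. \tag{3.1}$$

Fix $p\in[0,1]$, and let $S$ be a set of positive integers with limiting frequency $p$. Put $d_i=1$ for $i\in S$ and $d_i=i^{-1/2}$ otherwise. (Findley's design is the case $S=\emptyset$.) The terms with $i\notin S$ contribute at most $L^{-1}\sum_{i\le L}i^{-1/2}\to0$ to (3.1). Thus Assumption L holds, even uniformly in $\theta$, and

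$$\pi_2^I(\theta)=\frac{p}{2\sqrt\pi}\,e^{-\theta^2/4},\qquad \int\pi_2^I(\theta)\,d\theta=p. \tag{3.2}$$

Any $p<1$ contradicts the assertion that the mass is one. For $p=0$, the intrinsic prior cannot even be normalized.

The other standing conditions in BP do not exclude this example. Indeed, $v_n=\sum_{i\le n}d_i^2\ge\sum_{i\le n}1/i\to\infty$, and the following hold in probability under each $\theta$.

(i) The MLE $\hat\theta\sim\mathcal N(\theta,1/v_n)$ converges to $\theta$. This gives BP's Assumption N.

(ii) For any bounded, continuous, positive prior density $\pi_2$, the Bayes factor satisfies
$$B_{21}=B_{21}^N\int\pi_2(\hat\theta+z/\sqrt{v_n})\,\phi(z)\,dz=B_{21}^N\,\pi_2(\hat\theta)(1+o(1)),$$
where $B_{21}^N$ is the full-data Bayes factor under $\pi_2^N$. This is their Condition A.

(iii) The average of the $d_i\phi(X_i)$, $i\le L$, has mean $b_L(\theta)$ and variance at most $1/L$, and so converges to $B^*(\theta)$. With (i), this is their Condition B.

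The lost mass affects the inference. For $p>0$, (ii) and (iii) show that the arithmetic IBF, $B_{21}^N\cdot n^{-1}\sum_{i\le n} d_i\phi(x_i)$, is asymptotically $p$ times the Bayes factor for the normalized prior $\mathcal N(0,2)$.

### 3.2 The Limit Must Be Finite Under the Smaller Model

**Example 1 (continued).** Take $d_i=i$ instead. Then $Q_L$ is an average of the $\mathcal N(0,2/i^2)$ distributions, so $\{Q_L\}$ is tight. By (3.1), however, $b_L(\theta)\to0$ for every $\theta\ne0$, and the limiting density has mass zero. Assumption L fails only at $\theta=0$, where $b_L(0)\to\infty$. Hence, in parts (b) and (c), that assumption cannot be weakened to convergence $\lambda$-almost everywhere.

## 4. CONCLUSIONS AND RECOMMENDATIONS

**What has been shown:**

1. BP's hypotheses do not imply that the intrinsic prior has mass one, or even positive mass.

2. Under those hypotheses, including the implicit Assumption 0, the mass is at most one. Tightness of the expected-posterior priors is necessary and sufficient for equality, so no weaker additional condition can restore the original conclusion.

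**Limitations:**

1. For exchangeable training samples, the proof ends at (2.4) and coincides with the expected-posterior argument.

2. The full proof is longer than BP's calculation, because (2.5) deals with a step that their calculation leaves unjustified.

**Recommendation:** For exchangeable data or replicated designs, Corollary 1 applies and no check of tightness is needed. When the design keeps changing with the sample size, tightness should be verified before the intrinsic prior is treated as a probability distribution.

## APPENDIX. Linear Models

Let $M_2$ be the normal linear model with fixed covariates, coefficients $\beta\in\mathbf R^k$, error variance $\sigma^2$, and prior $\pi_2^N(\beta,\sigma)=1/\sigma$. Each training sample consists of $k+1$ observations whose design matrix $Z_\ell$ has rank $k$. Its residual sum of squares is almost surely positive, so Assumption 0 holds. Let $s_\ell$ be the smallest singular value of $Z_\ell$, and put

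$$p_L(\delta)=\frac1L\,\#\{\ell\le L: s_\ell\ge\delta\},\qquad p(\delta)=\liminf_{L\to\infty}p_L(\delta).$$

**Lemma A1.** *In this setting, suppose that $M_1$ is a nested submodel with a proper prior and that Assumption L holds. Then the total mass of $\pi_2^I$ is $\lim_{\delta\downarrow0}p(\delta)$.*

*Proof.* We construct a draw from $Q_L$. Take $(\beta_1,\sigma_1)\sim\nu$, $\ell$ uniform, $W_1,W_2\sim\mathcal N_k(0,I)$, and $U_1,U_2\sim\chi_1^2$, all independent. Put $C_\ell=(Z_\ell^tZ_\ell)^{-1/2}$. The least squares estimate and residual sum of squares of the training sample can be represented as $\hat\beta=\beta_1+\sigma_1C_\ell W_1$ and $R=\sigma_1^2U_1$. A posterior draw is then $\sigma^2=R/U_2$, $\beta=\hat\beta+\sigma C_\ell W_2$. Hence

$$\beta=\beta_1+\tau C_\ell W,\qquad \tau=(\sigma_1^2+\sigma^2)^{1/2},$$

where $W\sim\mathcal N_k(0,I)$. Here $\ell$, $W$, and $(\beta_1,\sigma,\tau)$ are independent, and only the distribution of $\ell$ depends on $L$.

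For $r>1$, the sets $A_r=\{|\beta|\le r,\ 1/r\le\sigma\le r\}$ have finite $\lambda$-measure and increase to $\Theta_2$. If $s_\ell\ge\delta$, the probability of $A_r$ given $\ell$ is at least

$$u(r,\delta)=P\big(|\beta_1|+\tau|W|/\delta\le r,\ 1/r\le\sigma\le r\big),$$

which tends to one as $r\to\infty$.

If $s_\ell<\delta$, then $C_\ell$ has a unit eigenvector $e$ with eigenvalue greater than $1/\delta$. Given $\ell$, $\beta_1$, and $\tau$, the variable $e^t\beta$ is normal with standard deviation greater than $\tau/\delta$. Bounding its density on $[-r,r]$ shows that the probability of $A_r$ given $\ell$ is at most

$$w(r,\delta)=E[\min\{1,r\delta/\tau\}],$$

which tends to zero as $\delta\to0$.

Averaging over $\ell$ gives $u(r,\delta)\,p_L(\delta)\le Q_L(A_r)\le p_L(\delta)+w(r,\delta)$. By Theorem 1(b),

$$u(r,\delta)\,p(\delta)\le\Pi^I(A_r)\le p(\delta)+w(r,\delta).$$

In the first inequality, let $r\to\infty$ and then $\delta\to0$. In the second, take these limits in the opposite order. Since $p(\delta)$ is monotone, its limit exists, and the result follows. □
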